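\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\dist}{dist}

\title{\textsc{Eigenvalue superposition expansions for Toeplitz matrix-sequences with smooth matrix-order dependent symbols, beyond the simple-loop condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For even simple-loop symbols $f,g$ and $h=\frac1{n+1}$, Bogoya and Serra-Capizzano obtained an expansion of the form
\[
\la_j(T_n(f+hg))=f(\pi jh)+\Psi_1(\pi jh)h+\Psi_2(\pi jh)h^2+\cdots .
\]
We extend it to real, even $C^\infty$ symbols with degenerate critical points. For the increasing members of a family of uniform finite type, such as the nonconstant linear combinations of finitely many real-analytic symbols, we prove an expansion of arbitrary length for all but a bounded number of indices. Its remainder is governed by an explicit local scale. Its constants depend only on the family and the length, so the symbol may vary with $n$ in any way.

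Next, let $f$ have a positive derivative on $(0,\pi)$, a minimum of order $2q\ge4$, and a nondegenerate maximum. For perturbations of $f$ scaled as in the discretization of a differential operator of order $2q$, with coefficients of any sign, we expand all the eigenvalues uniformly to all orders, by adding terms that depend on $j$. For any smooth even $g$ and any integer $r\ge1$, we find the exact order to which an expansion of the original form holds uniformly for $T_n(f+h^rg)$. This order can be fractional.
\medskip\\
\noindent\textbf{MSC Classes}: Primary 15B05, 47B35. Secondary 15A18, 41A60, 65F15.
\end{abstract}

\section{Introduction and Preliminaries}

We fix the notation in Subsection \ref{ss:pre} and discuss the problem and earlier work in Subsection \ref{ss:lit}. Three theorems are stated in Section \ref{s:main} and proved in Section \ref{s:proof}. Section \ref{s:ex} contains examples, and Section \ref{s:end} lists some remaining questions.

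\subsection{Preliminaries}\label{ss:pre}

In this paper a \emph{symbol} is a real, even, $2\pi$-periodic $C^\infty$ function $a$. We call it increasing if it is so on $[0,\pi]$. Its Fourier coefficients define $T_n(a)=[\hat a_{k-l}]_{k,l=1}^n$, whose eigenvalues $\la_j(T_n(a))$ are numbered in nondecreasing order. We write
\[
h=\frac1{n+1},\qquad d_{j,n}=\pi jh,\qquad \chi(\theta)=2-2\cos\theta .
\]
By Whitney's theorem on even functions, $a=A\circ\chi$ with $A\in C^\infty[0,4]$. The conjugate function of a periodic function $u$ is denoted by $\tilde u$; the conjugate of $\cos k\theta$ is $\sin k\theta$ for $k\ge0$. The letters $c,C$ stand for positive constants, and $X\asymp Y$ means $cY\le X\le CY$.

An increasing symbol $f$ is \emph{simple-loop} if $f'>0$ on $(0,\pi)$, $f''(0)>0$, and $f''(\pi)<0$. In that case
\begin{equation}\label{eq:reg}
\la_j(T_n(f))=\sum_{\ell<N}c_\ell(d_{j,n})h^\ell+O(h^N)
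\end{equation}
for every $N$, uniformly in $j$. See \cite{BBGM15,BGM17}, and \cite{BGM10,DIK} for earlier results.

\subsection{The Problem and the Literature}\label{ss:lit}

Discretizing a differential operator with terms of several orders produces a symbol that depends on $n$. Bogoya and Serra-Capizzano \cite[Theorems 2.1 and 2.2]{BS} extended \eqref{eq:reg} to $f+hg$ and, with logarithmic terms, to $f+h^hg$, for simple-loop $f$ and $g$. Together with Grudsky \cite{BGS} they treated combinations of three symbols under assumptions of the same kind.

For operators of order at least four the leading symbol has a degenerate minimum, and these theorems do not apply. Ekstr\"om, Garoni, and Serra-Capizzano \cite{EGS} conjectured that \eqref{eq:reg} survives such a degeneracy. Barrera, B\"ottcher, Grudsky, and Maximenko \cite{BBGM18} showed that for $\chi^2$ it holds with $N=4$ and fails with $N=5$. For other fixed symbols we refer to \cite{SGVB}, on a minimum of order six, and to \cite{Ws}, on fractional powers of $\chi$.

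The closest work on degenerate symbols that depend on $n$ is by Bogoya, B\"ottcher, and Grudsky \cite{BBG}. They consider finite differences for $\sum\gamma_k(-1)^k\mathrm d^{2k}/\mathrm dt^{2k}$ with $\gamma_k\ge0$ and obtain third-order formulas when $k\le2$. A fourth-order example with a negative coefficient is studied numerically in \cite[\S4.1]{BS}.

Theorem \ref{th:1} allows critical points of any finite order and arbitrary dependence on $n$, for increasing symbols in a family of uniform finite type. Theorem \ref{th:2} covers the matrices of \cite{BBG} for operators of every even order, with lower-order coefficients of any sign, and to every order in $h$. Theorem \ref{th:3} determines how much of \cite[Theorem 2.1]{BS} survives when the minimum of $f$ degenerates. We assume $C^\infty$ smoothness, whereas \cite{BS} works in weighted Wiener algebras. Thus we recover the theorems of \cite{BS} for smooth symbols, but not their finite-smoothness versions.

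Several ingredients are borrowed. The divided symbol and its phase come from the simple-loop method \cite{BBGM15,BGM17,BGM10,DIK}. The estimate for orthogonal polynomials in Lemma \ref{lm:count} is of the type introduced by Baxter \cite{Ba} and Geronimo and Case \cite{GC}. The link between extreme eigenvalues and a boundary value problem goes back to Parter and Widom, see \cite{BW}. Our boundary layers follow Vishik and Lyusternik \cite{VL}. The use of uniqueness of coefficients to disprove an expansion is taken from \cite{BBGM18}.

\section{Main results}\label{s:main}

For a symbol $a=A\circ\chi$ put
\[
B(x,y)=\frac{A(x)-A(y)}{x-y}=\int_0^1A'(y+t(x-y))\,dt,\qquad b_a(\theta,s)=B(\chi(\theta),\chi(s)).
\]
If $b_a(\cdot,s)>0$, let $\eta_a(s)$ be the value at $s$ of the conjugate function of $\log b_a(\cdot,s)$, that is,\footnote{This sign agrees with the closed formula in \cite[\S4]{BS}. The integral printed in \cite[(2.2)]{BS} has the opposite sign.}
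\begin{equation}\label{eq:eta}
\eta_a(s)=-\frac{2\sin s}{\pi}\int_0^\pi\frac{\log b_a(\theta,s)-\log b_a(s,s)}{\chi(\theta)-\chi(s)}\,d\theta .
\end{equation}
We set
\[
c_0^a=a,\qquad c_\ell^a=\frac{(-1)^\ell}{\ell!}\big(a'\eta_a^\ell\big)^{(\ell-1)}\quad(\ell\ge1).
\]

A family of symbols has \emph{uniform finite type} if there are an integer $Q\ge1$ and numbers $M_0,M_1,\dots$ such that each member, after multiplication by a suitable positive number, satisfies
\begin{equation}\label{eq:type}
\|A^{(k+1)}\|_\infty\le M_k\quad(k\ge0),\qquad \max_{0\le k\le Q}|A^{(k+1)}(y)|\ge1\quad(0\le y\le4).
\end{equation}
This holds if $A$ ranges over a compact subset of $C^\infty[0,4]$ and no $A'$ has a zero of infinite order. Indeed, the open sets $\{(A,y):\max_{k\le Q}|A^{(k+1)}(y)|>1/Q\}$ then form an increasing cover. Normalizing the coefficients, we obtain two examples:
\begin{itemize}
\item all nonconstant real linear combinations of finitely many real-analytic symbols;
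\item all nonzero combinations, with nonnegative coefficients, of finitely many increasing symbols whose derivatives have only zeros of finite order.
\end{itemize}
For $0<s<\pi$ and $y=\chi(s)$ define, omitting quotients with zero denominator,
\[
\rho_a(s)=\min\Big\{1,\min_{1\le k\le Q}\Big|\frac{A'(y)}{A^{(k+1)}(y)}\Big|^{1/k}\Big\},\quad
\delta_a(s)=\frac{\rho_a(s)}{\sin s+\sqrt{\rho_a(s)}},\quad
\omega_a(s)=\rho_a(s)A'(y).
\]

\begin{theorem}\label{th:1}
For a family of uniform finite type there are constants $C,C_1,C_2,\dots$ such that the following statements hold for every increasing member $a$, all $1\le j\le n$, and $d=d_{j,n}$.
\begin{enumerate}
\item[\textup{(i)}] $\la_j(T_n(a))=a(s)$ for some $s\in[0,\pi]$ with $|s-d|\le Ch$.
\item[\textup{(ii)}] If $\delta_a(d)\ge h$, then for every $N\ge1$
\[
\Big|\la_j(T_n(a))-\sum_{\ell<N}c^a_\ell(d)h^\ell\Big|\le C_N\,\omega_a(d)\Big(\frac h{\delta_a(d)}\Big)^N .
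\]
\item[\textup{(iii)}] There is a set $Z_a\subset[0,\pi]$ of at most $C$ points with $\delta_a(s)\ge\dist(s,Z_a)/C$ on $(0,\pi)$. In particular, the number of indices excluded in \textup{(ii)} is bounded independently of $a$ and $n$.
\end{enumerate}
\end{theorem}

If $f,g$ are simple-loop and $a=f+\beta g$ with $0\le\beta\le1$, then $\delta_a\asymp1$ and $c_\ell^a$ is smooth in $\beta$. Taylor's formula with $\beta=h$ or $\beta=h^h$ gives the expansions of \cite{BS}.

We now ask for coefficients that do not depend on $n$. A sequence of symbols $a^{(n)}$ has \emph{regular order} $\alpha$ if
\[
\la_j(T_n(a^{(n)}))=\sum_{0\le\ell<\alpha}\Psi_\ell(d_{j,n})h^\ell+O(h^\alpha)
\]
uniformly in $j$ for some $\Psi_\ell\in C^\infty[0,\pi]$, while no sum $\sum_{0\le\ell\le\alpha}\Psi_\ell(d_{j,n})h^\ell$, with any functions $\Psi_\ell$, has a uniform remainder $o(h^\alpha)$. Here $\ell$ runs over integers.

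Let $\cF_q$ be the set of symbols with $f(\theta)=\theta^{2q}+O(\theta^{2q+2})$ at $0$, $f'>0$ on $(0,\pi)$, and $f''(\pi)<0$. For real $G_k\in C^\infty(\mathbb R^2)$ consider
\begin{equation}\label{eq:fam}
a_\eps=\sum_{k=0}^q\eps^{2(q-k)}\chi^k\,G_k(\chi,\eps),\qquad\text{where } f:=a_0\in\cF_q .
\end{equation}
Put $\gamma_k=G_k(0,0)$, so that $\gamma_q=1$, and $P(\xi)=\sum_k\gamma_k\xi^{2k}$. Let $\La_1\le\La_2\le\cdots$ be the eigenvalues of
\[
\cL y=\sum_{k=0}^q(-1)^k\gamma_ky^{(2k)},\qquad y^{(i)}(0)=y^{(i)}(1)=0\quad(0\le i<q).
\]
For constant $G_k$, the matrix $h^{-2q}T_n(a_h)$ is the finite difference discretization of $\cL$.

\begin{theorem}\label{th:2}
For every family \eqref{eq:fam} there are functions $\Psi_\ell\in C^\infty[0,\pi]$ and real sequences $\mu_k(j)=O(1/j)$, all independent of $n$, such that for every $N\ge0$
\[
\la_j(T_n(a_h))=\sum_{\ell<2q+N}\Psi_\ell(d_{j,n})h^\ell+h^{2q}\sum_{k<N}\mu_k(j)h^k+O(h^{2q+N})
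\]
uniformly in $1\le j\le n$. The difference $\La_j-\mu_0(j)$ is a polynomial in $j$. If $q\ge2$, then $\mu_0$ is not identically zero and $a_h$ has regular order $2q$.
\end{theorem}

\begin{theorem}\label{th:3}
Let $f\in\cF_q$ with $q\ge2$, let $g$ be any symbol, and let $r\ge1$ be an integer. Suppose that $g(\theta)-g(0)=\gamma\theta^{2p}+O(\theta^{2p+2})$ with $\gamma\ne0$ and $2(q-p)>r$. Then $f+h^rg$ has regular order
\[
1+\frac{(2q-1)r}{2(q-p)}\quad\text{if }\gamma>0,\qquad\qquad \frac{qr}{q-p}\quad\text{if }\gamma<0 .
\]
In all other cases it has regular order $2q$.
\end{theorem}

\section{Proof of the main results}\label{s:proof}

In the simple-loop method $b_a$ is bounded away from zero uniformly in $s$, which is false here. We therefore begin with an estimate that involves only the phase of its Wiener--Hopf factor. It also identifies the index of each eigenvalue, without any monotonicity assumption.

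\begin{lemma}\label{lm:count}
Let $s\in[0,\pi]$ and $w=b_a(\cdot,s)>0$. Put $S=\exp(\ii\,\widetilde{\log w})$ and $\Delta=\Delta_n(s)=\sum_{|k|>n+1}|\hat S_k|$. If $\Delta\le\frac13$, there is a real $\vartheta$ with $|\vartheta|\le6\Delta$ such that
\[
\operatorname{sgn}\big(\la_j(T_n(a))-a(s)\big)=\operatorname{sgn}\big(\pi j-s/h-\eta_a(s)-\vartheta\big)\qquad(1\le j\le n).
\]
If $s\in\{0,\pi\}$, then $\vartheta=\eta_a(s)=0$.
\end{lemma}

\begin{proof}
Write $z=e^{\ii\theta}$. Let $\Phi$ be the monic orthogonal polynomial of degree $n+1$ for the weight $w$, and let $\Phi^*(z)=z^{n+1}\Phi(1/z)$. The coefficients are real, the zeros of $\Phi$ lie in $|z|<1$, and $\Phi^*$ is orthogonal to $z,\dots,z^{n+1}$ \cite[Chapter 1]{Si}. All arguments below are normalized to vanish at $z=0$. The phase
\[
\Theta(\theta)=(n+1)\theta-2\arg\Phi^*(e^{\ii\theta})
\]
of the Blaschke product $\Phi/\Phi^*$ increases strictly from $0$ to $(n+1)\pi$ on $[0,\pi]$. Define $\sigma_j$ by $\Theta(\sigma_j)=\pi j$, $1\le j\le n$.

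The nonzero polynomial $\Phi-(-1)^j\Phi^*$ vanishes at $e^{\pm\ii\sigma_j}$, so it equals $z(\chi(\theta)-\chi(\sigma_j))v_j(z)$ with $\deg v_j<n$. It is orthogonal to $z,\dots,z^n$, which means that $T_n(\chi w)v_j=\chi(\sigma_j)T_n(w)v_j$. Thus the $\chi(\sigma_j)$ are all the eigenvalues of this definite pencil. Consequently
\[
T_n(a)-a(s)I=T_n(\chi w)-\chi(s)T_n(w)
\]
is congruent to $\operatorname{diag}(\chi(\sigma_j)-\chi(s))$. By the law of inertia, $\la_j-a(s)$ has the sign of $\pi j-\Theta(s)$.

Let $D$ be the outer function with $|D|^2=w$ and $D(0)>0$. Then $S=D/\overline D$ and $2\arg D(e^{\ii s})=\eta_a(s)$. Put $u=D\Phi^*$. The Fourier coefficients of $w\Phi^*$ with indices $1,\dots,n+1$ vanish. Dividing by $\overline D$, we get
\[
u=u_-+z^{n+2}Su_+,
\]
where $u_-$ has only nonpositive and $u_+$ only nonnegative frequencies. Let $\|\cdot\|$ be the $\ell^1$ norm of the Fourier coefficients. Since $z^{-n-2}\overline Su=z^{-n-2}\overline D\Phi^*$ has only negative frequencies, $\|u_+\|\le\Delta\|u_-\|$. Since $u$ is analytic, $\|u_--u(0)\|\le\Delta\|u_+\|$. Hence $\|u_-\|\le u(0)/(1-\Delta^2)$, and
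\[
|u/u(0)-1|\le\frac{\Delta+\Delta^2}{1-\Delta^2}\le\frac32\Delta\le\frac12
\]
on the circle, and therefore in the disc. Take $\vartheta=-2\arg u(e^{\ii s})$. The last assertion holds because $D$ and $u$ are positive on $[-1,1]$.
\end{proof}

\begin{lemma}\label{lm:loc}
Let $0<d<\pi$, $0<\rho\le1$, $\delta=\rho/(\sin d+\sqrt\rho)$, $\omega=\rho A'(\chi(d))$, and $K_0\ge1$. Suppose that for all $x,y\in[0,4]$ with $|y-\chi(d)|\le\rho/K_0$, and with $R=|x-y|+\rho$,
\begin{equation}\label{eq:hyp}
B\ge R^Q/K_0,\qquad|\partial_x^k\partial_y^lB|\le K_{k+l}\min\{1,BR^{-k-l}\}\quad(k+l\ge1).
\end{equation}
Let $N\ge1$. With constants depending only on $N$, $Q$, and the $K_i$, we have
\begin{equation}\label{eq:bounds}
|\eta_a(d)|\le C,\qquad |c_N^a(d)|\le C\omega\delta^{-N},\qquad \Delta_n(d)\le C(h/\delta)^N\quad(h\le\delta).
\end{equation}
If $d=d_{j,n}$ and $h\le\delta/C$, then $\hat s+h\eta_a(\hat s)=d$ has a solution $\hat s=d+O(h)$, and
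\begin{equation}\label{eq:loc}
\la_j(T_n(a))=a(\hat s)+O\big(\omega(h/\delta)^N\big)=\sum_{\ell<N}c_\ell^a(d)h^\ell+O\big(\omega(h/\delta)^N\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $I=\{s\in[0,\pi]:|s-d|\le\delta/(2K_0)\}$. Since $\delta\le\sqrt\rho$, we have $\delta(\sin d+\delta)\le\rho$. Hence $y=\chi(s)$ is admissible in \eqref{eq:hyp} for $s\in I$.

\emph{Derivatives of $\eta_a$.} For $s\in I$ and $\theta\in[0,\pi]$ put $x=\chi(\theta)$ and $t=|\theta-s|+\delta$. From $|x-y|\asymp|\theta-s|(\sin s+|\theta-s|)$ we get $R\ge ct(\sin s+t)$. Thus $\chi^{(m)}(\theta)$ and $\chi^{(m)}(s)$ are $O(Rt^{-m})$ for each $m\ge1$. By \eqref{eq:hyp} and the chain rule, the derivatives of order $k\ge1$ of $v(\theta,s)=\log b_a(\theta,s)$ are $O(t^{-k})$. Their $L^2$ norms in $\theta$ are therefore $O(\delta^{1/2-k})$.

Conjugation in $\theta$ commutes with derivatives and does not increase $L^2$ norms. Also, $\|u\|_\infty^2\le C\|u\|_2\|u'\|_2$ when $u$ has mean zero. So the derivatives of $\tilde v$ of order $k\ge1$ are $O(\delta^{1/2-k})$ in $L^2$ and $O(\delta^{-k})$ in $L^\infty$. It follows that $\|\partial_\theta^kS\|_2\le C\delta^{1/2-k}$. The Cauchy--Schwarz inequality with $k=N+1$ gives $\Delta_n(s)\le C(h/\delta)^N$ on $I$. Moreover,
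\begin{equation}\label{eq:der}
|\eta_a^{(k)}|\le C\delta^{-k},\qquad|a^{(k)}|\le C\omega\delta^{-k}\qquad\text{on }I\quad(k\ge1).
\end{equation}
The first bound follows from $\eta_a(s)=\tilde v(s,s)$. For the second, \eqref{eq:hyp} at $x=y$ gives $|A^{(k+1)}(y)|\le CA'(y)\rho^{-k}$, hence also $A'(y)\le CA'(\chi(d))$, and we apply the chain rule.

\emph{Boundedness of $\eta_a$.} Let $p(x)$ be the Taylor polynomial of degree $2Q+1$ of $B(\cdot,y)$ at $y$, plus $K_{2Q+2}(x-y)^{2Q+2}$. Then
\[
0\le p-B\le C|x-y|^{2Q+2},\qquad|\partial_x(p-B)|\le C|x-y|^{2Q+1}.
\]
By \eqref{eq:hyp}, the function $p/B\ge1$ has a bounded derivative in $x$. So $\log(p/B)\circ\chi$ is uniformly Lipschitz, and its conjugate function is bounded. The Fej\'er--Riesz theorem gives $p\circ\chi=\mathrm{const}\cdot\prod_{k=1}^{2Q+2}|1-\zeta_ke^{\ii\theta}|^2$ with $|\zeta_k|<1$. The conjugate function of $\log(p\circ\chi)$ is $2\sum\arg(1-\zeta_ke^{\ii\theta})$, of modulus at most $(2Q+2)\pi$. Hence $|\eta_a|\le C$ on $I$. Together with \eqref{eq:der} this completes the proof of \eqref{eq:bounds}.

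\emph{The expansion.} Let $h/\delta$ be small and $0\le t\le h$. The map $s\mapsto s+t\eta_a(s)$ has derivative at least $\frac12$ on $I$ and moves points by $O(h)$. It fixes $0$ and $\pi$ if they belong to $I$. So for $u$ near $d$ the equation $\sigma+t\eta_a(\sigma)=u$ has a unique solution $\sigma(t,u)\in I$. Put $\hat s=\sigma(h,d)$.

Apply Lemma \ref{lm:count} at $s_\pm=\hat s\pm C'h(h/\delta)^N$ with $C'$ large, replacing $s_\pm$ by $0$ or $\pi$ if it leaves $[0,\pi]$. This gives $a(s_-)\le\la_j\le a(s_+)$, and the first equality in \eqref{eq:loc} follows from \eqref{eq:der}.

Finally, $\partial_t\sigma=-\eta_a(\sigma)\partial_u\sigma$ yields Lagrange's identity
\[
\partial_t^\ell a(\sigma)=(-1)^\ell\partial_u^{\ell-1}\big[\eta_a(\sigma)^\ell\,\partial_ua(\sigma)\big].
\]
By \eqref{eq:der} we have $\partial_u^k\sigma=O(\delta^{1-k})$ for $k\ge1$, so this expression is $O(\omega\delta^{-\ell})$. At $t=0$, $u=d$ it equals $\ell!\,c^a_\ell(d)$. Taylor's formula in $t$ gives the second equality.
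\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
The statements are invariant under positive scaling of $a$, so assume \eqref{eq:type}. Put $U(y,r)=\sum_{k=0}^Q|A^{(k+1)}(y)|r^k$. For $0<r\le5$ we have $U(y,r)\ge cr^Q$, and we claim that, for $x,y\in[0,4]$,
\begin{equation}\label{eq:markov}
r^k\sup_{|x-y|\le r}|A^{(k+1)}(x)|\le C_kU(y,r)\quad(k\ge0),\qquad B(x,y)\ge cU(y,|x-y|).
\end{equation}
The first bound follows from Taylor's formula, because $r^{Q+1}\le CU(y,r)$. For the second, let $r=|x-y|$ and note that $B$ is the mean of $|A'|$ between $y$ and $x$. Equivalence of norms on polynomials of degree at most $Q$ gives $B\ge cU(y,r)-Cr^{Q+1}$. This proves the bound for $r$ below some fixed $r_0$. For larger $r$, restrict the integral to the subinterval of length $r_0$ ending at $y$.

Let $d\in(0,\pi)$, $y_0=\chi(d)$, and $\rho=\rho_a(d)>0$. Then $U(y_0,\rho)\le(Q+1)A'(y_0)$. If $|y-y_0|\le\rho/K_0$ with $K_0$ large, \eqref{eq:markov} gives $A'(y)\ge\frac12A'(y_0)$ and $U(y,\rho)\le CA'(y)$. Therefore
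\[
cR^Q\le U(y,R)\le C\big(U(y,\rho)+U(y,|x-y|)\big)\le CB(x,y).
\]
The derivatives of $B$ of order $k$ are bounded by $M_k$, and also by $C_kU(y,R)R^{-k}$. Thus \eqref{eq:hyp} holds with constants depending only on the family.

(iii) Split $[0,4]$ into a bounded number of intervals, on each of which $|A^{(k+1)}|\ge\frac12$ for some $k\le Q$. Let $Z'$ consist of their endpoints and of the zeros of $A''$ in those intervals where $k\ge1$. By Rolle's theorem, $Z'$ has a bounded number of points. For $r=\dist(y,Z')>0$ we have $U(y,r)\le CA'(y)$. This is clear if $k=0$. Otherwise $A'$ is monotone on $[y-r,y+r]$, so one of the numbers $B(y\pm r,y)$ is at most $A'(y)$, and \eqref{eq:markov} applies. Hence $\rho_a(s)\ge cr$ for $y=\chi(s)$.

Put $Z_a=\chi^{-1}(Z')\cap[0,\pi]$ and $t=\dist(s,Z_a)$. Since $0,\pi\in Z_a$, we have $t\le C\sin s$ and $r\ge ct\sin s$. As $\delta_a$ is an increasing function of $\rho_a$, we get $\delta_a(s)\ge ct$.

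(i) If $\dist(s,Z_a)\ge Kh$ with $K$ large, then (iii) and \eqref{eq:bounds} show that Lemma \ref{lm:count} applies at $s$, with $|\eta_a(s)+\vartheta|\le C$. For such $s$ we obtain $\la_j<a(s)$ if $s>d+Ch$, and $\la_j>a(s)$ if $s<d-Ch$. Every subinterval of $[0,\pi]$ of length $(2K|Z_a|+1)h$ contains such a point. Since $a(0)\le\la_j\le a(\pi)$, assertion (i) follows.

(ii) For $h\le\delta_a(d)/C$ this is \eqref{eq:loc}. In the remaining range $h\asymp\delta_a(d)$. Then the point $s$ in (i) satisfies $|\chi(s)-y_0|\le C\rho$, so $|\la_j-a(d)|\le C\omega_a(d)$ by \eqref{eq:markov}. The terms with $\ell\ge1$ are also $O(\omega_a(d))$, by \eqref{eq:bounds}.
\end{proof}

We turn to the families \eqref{eq:fam}. For $1\le k<q$ let $Y_k(t)=(t^{2k}-1)/(t^{2q}-1)$. This function decreases strictly from $1$ to $0$ on $[0,\infty)$, because
\[
\frac1{Y_k(t)}-1=\frac{1+t^2+\dots+t^{2(q-k-1)}}{t^{-2}+\dots+t^{-2k}} .
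\]

\begin{lemma}\label{lm:out}
There is $\tau_0>0$ such that Lemma \ref{lm:loc} applies to $a_\eps$ for $0\le\eps\le\tau_0d$, with uniform constants, $\delta\asymp d$, and $\omega\asymp d^{2q}$. For $s>0$ and $0\le\eps\le\tau_0s$,
\[
\eta_{a_\eps}(s)=H(s,\eps/s),\qquad c_\ell^{a_\eps}(s)=s^{2q-\ell}\,\Omega_\ell(s,\eps/s),
\]
where $H,\Omega_\ell\in C^\infty([0,\pi]\times[0,\tau_0])$. The function $H_0=H(0,\cdot)$ is analytic at $0$, the function $e^{\ii H_0}$ is algebraic, and
\begin{equation}\label{eq:H0}
H_0(\tau)=-\frac{(q-1)\pi}2-\frac2\pi\int_0^\infty\log\frac{1+\sum_{k=1}^{q-1}\gamma_k\tau^{2(q-k)}Y_k(t)}{1+\sum_{k=1}^{q-1}\gamma_k\tau^{2(q-k)}Y_k(1)}\,\frac{dt}{t^2-1}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\rho=\chi(d)/4$. For $|y-\chi(d)|\le\rho$ we have $y\asymp d^2$ and $R\asymp x+y$. When $\eps=0$, we have $A'(x)\asymp x^{q-1}$, so $B\asymp R^{q-1}$. For $\eps\le\tau_0d$, formula \eqref{eq:fam} shows that $B$ changes by $O(\tau_0R^{q-1})$. It also shows that the derivatives of $B$ of order $k$ are bounded and are $O(R^{q-1-k})$. This proves \eqref{eq:hyp} with $Q=q$, if $\tau_0$ is small.

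The smoothness of $H$ is in question only at $s=0$. At $s=\eps=0$ the function $x\mapsto B(x,\chi(s))$ equals $x^{q-1}(1+O(x))$. By the Malgrange preparation theorem \cite[Theorem 7.5.5]{Ho}, near $x=s=\eps=0$ we can write
\[
B(x,\chi(s))=E(x,s,\eps)\,W(x,s,\eps),\qquad W=x^{q-1}+\sum_{i<q-1}w_i(s,\eps)x^i,
\]
with real smooth $E,w_i$, where $E(0,0,0)=1$ and $w_i(0,0)=0$. For small $s,\eps$, the quotient $E=B/W$ extends to a positive smooth function for all $x\in[0,4]$. Its contribution to \eqref{eq:eta} is smooth in $(s,\eps)$ and vanishes at $s=0$.

Both $B$ and $W$ are $O((|x|+s^2+\eps^2)^{q-1})$. Evaluating $W$ at $x=k(s^2+\eps^2)$ for $0\le k<q$ gives $w_i=O((s^2+\eps^2)^{q-1-i})$. Hence $s^{2-2q}W(s^2X,s,s\tau)$ is a monic polynomial in $X$ whose coefficients are smooth in $(s,\tau)$. At $s=0$ it equals
\[
W_\tau(X)=\sum_{k=1}^q\gamma_k\tau^{2(q-k)}\frac{X^k-1}{X-1}.
\]
The roots of $W_0$ are simple and lie outside $[0,\infty)$. For small $(s,\tau)$ the roots can therefore be written as $-\kappa_k(s,\tau)^2$, $1\le k<q$, with $\kappa_k$ smooth and $\operatorname{Re}\kappa_k>0$. The set of the $\kappa_k$ is closed under complex conjugation. With $\zeta_k=\exp(-2\operatorname{arsinh}(s\kappa_k/2))$ we have $|\zeta_k|<1$ for small $s>0$, and
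\[
\chi(\theta)+s^2\kappa_k^2=\zeta_k^{-1}(1-\zeta_ke^{\ii\theta})(1-\zeta_ke^{-\ii\theta}).
\]
So $W$ contributes $2\sum_k\arg\big((1-\zeta_ke^{\ii s})/s\big)$ to \eqref{eq:eta}. Each quotient is smooth and equals $\kappa_k-\ii$ at $s=0$. After decreasing $\tau_0$, we conclude that $H$ is smooth and $H_0=2\sum\arg(\kappa_k(0,\cdot)-\ii)$.

The $\kappa_k(0,\tau)$ are analytic and algebraic in $\tau$, hence so is $e^{\ii H_0}=\prod(\kappa_k-\ii)/(\kappa_k+\ii)$. From $\kappa_k(0,0)=e^{\ii\pi(k/q-1/2)}$ we get $H_0(0)=-(q-1)\pi/2$. Now put $\theta=st$ and $\eps=s\tau$ in \eqref{eq:eta} and let $s\to0$. By \eqref{eq:hyp}, the rescaled integrand is dominated by $C\log(1+C|t^2-1|)/|t^2-1|$. Thus
\[
H_0(\tau)=-\frac2\pi\int_0^\infty\log\frac{W_\tau(t^2)}{W_\tau(1)}\,\frac{dt}{t^2-1}.
\]
Subtracting the same formula for $\tau=0$ gives \eqref{eq:H0}.

Finally, $a_\eps(s)$ is $s^{2q}$ times a smooth function of $(s,\eps/s)$. Differentiation in $s$ at fixed $\eps$ preserves this form and lowers the power of $s$ by one. This gives $\Omega_\ell$.
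\end{proof}

Write $\hat\la_j=h^{-2q}\la_j(T_n(a_h))$ and $J=\pi j$. Take $\eps=h$ in Lemma \ref{lm:out} and expand $\Omega_\ell$ in $\tau=1/J$. We obtain functions $\phi_\ell\in C^\infty[0,\pi]$ with $\phi_0(0)=1$ such that, for every $L$,
\begin{equation}\label{eq:outer}
\hat\la_j=\sum_{\ell<L}J^{2q-\ell}\phi_\ell(Jh)+O(j^{2q-L})\qquad(1\le j\le n).
\end{equation}
The lemma gives this for $j$ above a bound depending on $L$. For the other $j$ it only says that $\hat\la_j=O(1)$, which follows from $a_h\ge-Ch^{2q}$ and the ordering of the eigenvalues. The next lemma is the counterpart of \eqref{eq:outer} for small indices.

\begin{lemma}\label{lm:in}
There are real numbers $\La_{j,k}$, with $\La_{j,0}=\La_j$, such that for each $N\ge1$ and some $C=C(N)$,
\[
\Big|\hat\la_j-\sum_{k<N}\La_{j,k}h^k\Big|\le Cj^Ch^N\qquad(1\le j\le n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $\hat\la_j\to\La_j$ for fixed $j$.} For $v\in\mathbb C^n$ let $V(\xi)=h\sum_kv_ke^{\ii kh\xi}$ if $|\xi|\le\pi/h$, and $V(\xi)=0$ otherwise. The Rayleigh quotient of $h^{-2q}T_n(a_h)$ is $\int P_h|V|^2/\int|V|^2$, where
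\[
P_h(\xi)=h^{-2q}a_h(h\xi)\to P(\xi),\qquad c\xi^{2q}-C\le P_h(\xi)\le C(1+\xi^{2q})\quad(|\xi|\le\pi/h).
\]
If $v_k=y(kh)$ with $y\in C_c^\infty(0,1)$, then $V$ converges to the Fourier transform of $y$, with uniform rapid decay. The min--max principle gives $\limsup\hat\la_j\le\La_j$.

Conversely, take the first $j$ eigenvectors, orthonormal for the norm $(h\sum|v_k|^2)^{1/2}$. Along a subsequence realizing $\liminf\hat\la_j$, the corresponding step functions converge weakly in $L^2(0,1)$. Their functions $V$ converge pointwise and boundedly to the Fourier transforms of the limits. Since $\int\xi^{2q}|V|^2\le C$, they converge in $L^2$. The limits are thus orthonormal, and they lie in $H_0^q(0,1)$ because their extensions by zero lie in $H^q(\mathbb R)$. Fatou's lemma on their span gives $\La_j\le\liminf\hat\la_j$.

\emph{Step 2: separation.} By \eqref{eq:outer}, $\hat\la_j=J^{2q}+\phi_1(0)J^{2q-1}+O(j^{2q-2})$ when $hj^3\le1$. By Step 1 the same formula holds for $\La_j$. So $\La_{j+1}-\La_j\asymp j^{2q-1}$ for large $j$, and only finitely many $\La_j$ are multiple. Using Step 1 again for bounded $j$, we find $c>0$ such that
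\begin{equation}\label{eq:sep}
\La_i\ne\La_j,\quad hj^3\le c\quad\Longrightarrow\quad|\La_i-\La_j|\ge c,\quad|\hat\la_i-\La_j|\ge c .
\end{equation}

\emph{Step 3: a half-line problem.} Let $\cS$ be the space of rapidly decreasing sequences indexed by $k\ge1$, let $\mathcal P$ be the polynomials in $k$ of degree less than $q$, and let $T(f)=[\hat f_{k-l}]_{k,l\ge1}$. Then
\begin{equation}\label{eq:iso}
T(f)\colon\cS\oplus\mathcal P\to\cS\quad\text{has a continuous inverse.}
\end{equation}
Indeed, let $D$ be the outer factor of the positive symbol $f/\chi^q$. We have
\[
T(f)=T(\overline D)\,T(1-\bar z)^q\,T\big(D(1-z)^q\big).
\]
Identify $v$ with $\sum v_kz^{k-1}$. Then $\cS\oplus\mathcal P=(1-z)^{-q}\cS$, which the last factor maps isomorphically onto $\cS$. On $\cS$, the operator $T(1-\bar z)$ is inverted by taking tail sums, and $T(\overline D)$ is inverted by $T(1/\overline D)$.

\emph{Step 4: formal eigenvectors.} Let $\sum_rh^ra^{[r]}$ be the Taylor series of $a_h$ in $h$, so $a^{[0]}=f$. Extend functions $y\in C^\infty[0,1]$ to $C_c^\infty(\mathbb R)$ by a fixed continuous linear operator. In $\sum_{l=1}^n(\hat a_h)_{k-l}\,y(lh)$, write the sum as the sum over $\mathbb Z$ minus the sums over $l\le0$ and $l>n$. By Taylor's formula, the first two contributions have the expansions
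\[
h^{2q}\sum_{m\ge0}h^m(\cL_my)(kh)\qquad\text{and}\qquad\sum_{r,i\ge0}h^{r+i}e_{r,i}(k)\,y^{(i)}(0),
\]
uniformly in $k$. Here the $\cL_m$ are real differential operators with constant coefficients, $\cL_0=\cL$ by \eqref{eq:fam}, and
\[
e_{r,i}(k)=-\sum_{l\le0}\hat a^{[r]}_{k-l}\,\frac{l^i}{i!},\qquad e_{r,i}\in\cS .
\]
The third contribution is the mirror image of the second. Convolution with $(\hat f_k)$ annihilates polynomials of degree less than $2q$, so $e_{0,i}=T(f)(k^i/i!)$ for $i<q$.

Fix $j$, and let the row $y_0$ be a real orthonormal basis of $\ker(\cL-\La_j)$. We solve $T_n(a_h)v=h^{2q}v\Gamma$ by formal series
\[
v(k)=\sum_{m\ge0}h^m\big[y_m(kh)+w_m(k)+w_m^\sharp(n+1-k)\big],\qquad\Gamma=\sum_{m\ge0}h^m\Gamma_m,\quad\Gamma_0=\La_jI .
\]
The $y_m$ are rows of smooth functions, the $w_m,w^\sharp_m$ are rows of elements of $\cS$, and the $\Gamma_m$ are square matrices. It suffices to satisfy
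\begin{align}
(\cL-\La_j)y_m&=y_0\Gamma_m+\sum_{l=1}^{m-1}y_{m-l}\Gamma_l-\sum_{l=1}^m\cL_ly_{m-l}&&(m\ge1),\label{eq:I}\\
\sum_{r=0}^mT(a^{[r]})w_{m-r}&+\sum_{r+i+l=m}e_{r,i}\,y_l^{(i)}(0)=\sum_{l=0}^{m-2q}w_{m-2q-l}\Gamma_l&&(m\ge0),\label{eq:B}
\end{align}
and the mirror image of \eqref{eq:B}, which is handled simultaneously in the same way.

For $m<q$, equation \eqref{eq:B} holds if we take $w_m=0$ and prescribe $y_l^{(i)}(0)=0$ for $i+l<q$. The row $y_0$ meets this prescription. Now let $m\ge q$. Suppose that $y_l,\Gamma_l$ are known for $l\le m-q$, that $w_l$ is known for $l<m$, and that $y_l^{(i)}(0)$ has been prescribed for $i<q$, $i+l<m$. Then \eqref{eq:B} equates
\[
T(f)\Big[w_m+\sum_{i<q}\frac{k^i}{i!}\,y_{m-i}^{(i)}(0)\Big]
\]
with a known row of elements of $\cS$. By \eqref{eq:iso}, this determines $w_m$ and prescribes $y_{m-i}^{(i)}(0)$ for $i<q$. All the Dirichlet data of $y_{m-q+1}$ are now prescribed. By the Fredholm alternative, there is exactly one $\Gamma_{m-q+1}$ for which \eqref{eq:I}, with index $m-q+1$, has a solution with these data. We take the solution orthogonal to $y_0$. This completes the induction.

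Each step uses fixed continuous linear maps, products, and the reduced resolvent of $\cL$ at $\La_j$. The latter is bounded in $L^2$ uniformly in $j$, by \eqref{eq:sep}. Derivatives are estimated from the differential equation, at the cost of powers of $\La_j=O(j^{2q})$. So every seminorm of $y_m,w_m,w_m^\sharp,\Gamma_m$ is bounded by a constant times a power of $j$. Keeping the terms with $m<N+2q$, we obtain
\begin{equation}\label{eq:res}
\|h^{-2q}T_n(a_h)v-v\Gamma\|_\infty\le Cj^Ch^N,\qquad\mathsf G:=hv^{\mathsf T}v=I+O(j^Ch).
\end{equation}

\emph{Step 5: true eigenvalues.} Let $j^Ch$ be small. If $\La_j$ is simple, \eqref{eq:res} gives an eigenvalue $\hat\la_i=\Gamma+O(j^Ch^N)$, and \eqref{eq:sep} forces $i=j$. We take $\La_{j,k}=\Gamma_k$.

Suppose that $\La_j$ is one of the finitely many multiple eigenvalues. By the Euler--Maclaurin and Taylor formulas, $\mathsf G$ has an asymptotic expansion in powers of $h$. Hence so does $\Gamma'=\mathsf G^{1/2}\Gamma\mathsf G^{-1/2}$. The matrix $u=h^{1/2}v\mathsf G^{-1/2}$ has orthonormal columns, and $h^{-2q}T_n(a_h)u=u\Gamma'+O(h^N)$. Multiplying by $u^{\mathsf T}$ shows that the Taylor polynomial $\Gamma''$ of $\Gamma'$ of degree $N-1$ is symmetric.

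The residual bound for symmetric matrices \cite[\S11.5]{Pa} now pairs the eigenvalues of $\Gamma''$, up to $O(h^N)$, with eigenvalues $\hat\la_i$ having distinct indices. By \eqref{eq:sep}, these are the indices with $\La_i=\La_j$. By Rellich's theorem \cite[Theorem II.6.1]{Ka}, the eigenvalues of the symmetric matrix polynomial $\Gamma''$ can be labelled analytically in $h$. Their order is then fixed for small $h>0$. This gives the expansion, and its coefficients do not depend on $N$, by uniqueness.

When $j^Ch$ is not small, the estimate holds after enlarging $C$, since $\hat\la_j$ and $\La_{j,k}$ grow at most polynomially in $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Fix $N\ge1$. Choose an integer $K>2q+N$ such that the remainder in Lemma \ref{lm:in} is $O(j^{K-1}h^N)$. Let $\mathcal R$ be the remainder in \eqref{eq:outer} for $L=2q+KN$, and put $\phi_{\ell,k}=\phi_\ell^{(k)}(0)/k!$. Then
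\begin{equation}\label{eq:match}
\mathcal R=O(j^{-KN}),\qquad\mathcal R=\sum_{k<N}r_k(j)h^k+O(j^{K-1}h^N),
\end{equation}
where $r_k(j)=\La_{j,k}-\sum_{\ell<L}\phi_{\ell,k}J^{2q+k-\ell}$. Compare the two formulas for the $N$ sizes $n+1=ij^K$, $i=2,\dots,N+1$. Inverting a fixed Vandermonde matrix gives
\[
r_k(j)=O\big(j^{-1-K(N-1-k)}\big)\qquad(k<N).
\]
It follows that $\mathcal R=\sum_{k<N-1}r_k(j)h^k+O(h^{N-1})$ uniformly in $j$. For $h\le j^{-K}$ this comes from the second formula in \eqref{eq:match}. For $h>j^{-K}$, both $\mathcal R$ and all the terms $r_k(j)h^k$ are $O(h^{N-1})$.

Define, independently of $N$,
\[
\Psi_\ell(d)=d^{2q-\ell}\Big(\phi_\ell(d)-\sum_{k<\ell-2q}\phi_{\ell,k}d^k\Big),\qquad
\mu_k(j)=\La_{j,k}-\sum_{\ell\le2q+k}\phi_{\ell,k}J^{2q+k-\ell}.
\]
The $\Psi_\ell$ are smooth on $[0,\pi]$. The terms removed from $h^\ell d^{2q-\ell}\phi_\ell(d)$ are $h^{2q+k}\phi_{\ell,k}J^{2q+k-\ell}$ with $2q+k<\ell<L$. For $k<N$ they add up to $h^{2q+k}(\mu_k-r_k)$, and in particular $\mu_k=O(1/j)$. Discarding the terms that are $O(h^{2q+N-1})$, we obtain the stated expansion with $N-1$ in place of $N$. Also, $\La_j-\mu_0(j)=\Pi(\pi j)$ for a polynomial $\Pi$ of degree $2q$.

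For large $j$, let $\xi_j$ be the solution near $\pi j$ of $\xi+H_0(1/\xi)=\pi j$. Letting $h\to0$ in the first equality of \eqref{eq:loc} gives
\begin{equation}\label{eq:La}
\La_j=P(\xi_j)+O(j^{-N})\qquad\text{for every }N .
\end{equation}
Let $q\ge2$ and suppose that $\mu_0\equiv0$. The function $P(\xi)-\Pi(\xi+H_0(1/\xi))$ is meromorphic at infinity. By \eqref{eq:La} it decays faster than any power along $\xi_j$, so it vanishes identically. Thus $H_0$ is algebraic, as is $e^{\ii H_0}$. A nonconstant algebraic function has a pole on its compact Riemann surface, where its exponential has an essential singularity. Hence $H_0$ is constant.

If $p$ were the largest index in $\{1,\dots,q-1\}$ with $\gamma_p\ne0$, then \eqref{eq:H0} would give
\[
H_0(\tau)-H_0(0)\sim\gamma_p\tau^{2(q-p)}\,\frac2\pi\int_0^\infty\frac{Y_p(1)-Y_p(t)}{t^2-1}\,dt\qquad(\tau\to0),
\]
with a positive integral. So $P(\xi)=\xi^{2q}+\gamma_0$, and the eigenvalues of $\cL-\gamma_0$ are $\pi^{2q}(j+\frac{q-1}2)^{2q}$ for all $j\ge1$.

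The Green function of $\cL-\gamma_0$ is a polynomial with rational coefficients on each side of the diagonal. By Mercer's theorem, the sum of the reciprocal eigenvalues is rational. On the other hand, $\sum_{j\ge1}\pi^{-2q}(j+\frac{q-1}2)^{-2q}$ is obtained from one of the rational numbers
\[
\sum_{j\ge1}(\pi j)^{-2q},\qquad\sum_{j\ge1}\big(\pi(j-\tfrac12)\big)^{-2q}
\]
by deleting a finite, nonzero number of terms. It is irrational because $\pi^{2q}$ is. This contradiction proves that $\mu_0\not\equiv0$.

Each point of $\pi\mathbb Q\cap(0,\pi)$ is a grid point for infinitely many $n$, and $\mu_0(j)\to0$ along these $n$. So any expansion $\sum_{\ell\le2q}\Psi^*_\ell(d_{j,n})h^\ell+o(h^{2q})$ has $\Psi_\ell^*=\Psi_\ell$ at all grid points. If it were uniform, fixing $j$ would give $\mu_0(j)=0$ for every $j$. Hence the regular order is $2q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
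The constant $h^rg(0)$ only shifts the spectrum, so assume $g(0)=0$. In the cases covered by the last sentence of the theorem, $g=\chi^kG(\chi)$ with $G$ smooth and $0\le2(q-k)\le r$. Then $f+h^rg$ has the form \eqref{eq:fam} with $\eps=h$, and Theorem \ref{th:2} applies.

Otherwise put $m=2(q-p)$ and $\eps=h^{r/m}$, so that $h=o(\eps)$. The symbol $a=f+\eps^mg$ has the form \eqref{eq:fam}, with $P(\xi)=\xi^{2q}+\gamma\xi^{2p}$. The asserted order $\alpha$ satisfies
\[
h^\alpha=h\eps^{2q-1}\quad(\gamma>0),\qquad h^\alpha=\eps^{2q}\quad(\gamma<0).
\]
For $s>0$, the value $c_\ell^{f+\beta g}(s)$ is smooth in $\beta$ near $0$. Hence the Taylor series of $\Omega_\ell$ in $\tau$ has the form $\sum_k\psi_{\ell,k}(s)\tau^{mk}$, with $\psi_{\ell,k}\in C^\infty[0,\pi]$. For $d=d_{j,n}$, $\ell\ge1$, and $k\ge0$, put
\[
X_{\ell,k}=h^{\ell+rk}\,d^{2q-\ell-mk}\,\psi_{\ell,k}(d).
\]

\emph{The expansion.} Let $\Sigma=a(d)+\sum_{\ell+mk<2q}X_{\ell,k}$. This is a polynomial in $h$ whose coefficients are smooth functions of $d$. It suffices to show that $\la_j=\Sigma+O(h^\alpha)$.

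For $d\ge\eps/\tau_0$, use \eqref{eq:loc} with $N=2q$ and expand $\Omega_\ell$, $\ell\ge1$, with remainder $O(\tau^{2q-\ell})$. The total error is $O(\sum_{\ell=1}^{2q}h^\ell\eps^{2q-\ell})=O(h\eps^{2q-1})$.

For $d<\eps/\tau_0$ we have $\Sigma=a(d)+O(h\eps^{2q-1})$. If $\gamma>0$, then $(f+\beta g)'\ge f'/2$ on $[0,\pi]$ for small $\beta\ge0$. These symbols are therefore increasing and form a family of uniform finite type. Theorem \ref{th:1}(i) gives $\la_j=a(d)+O(h\eps^{2q-1})$. If $\gamma<0$, then $\la_j\ge\min a\ge-C\eps^{2q}$. Comparison with the first index for which $d\ge\eps/\tau_0$ gives $\la_j\le C\eps^{2q}$. Since also $\Sigma=O(\eps^{2q})$, the estimate follows.

\emph{Optimality.} Suppose that some expansion has a uniform remainder $o(h^\alpha)$. Fixing a grid point $d$ and comparing with \eqref{eq:loc} identifies its coefficients, as in the previous proof. Since $r<\alpha$, we get
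\begin{equation}\label{eq:false}
\la_j=a(d)+\sum_{\ell+rk\le\alpha}X_{\ell,k}+o(h^\alpha)\qquad\text{uniformly in }j .
\end{equation}

Let $\gamma<0$ and $j=1$. Each term on the right is $O(\eps^{mk}h^{2q-mk})$ for some $k$ with $mk<2q$, so $\la_1=o(\eps^{2q})$. Choose $\xi$ with $P(\xi)<0$ and a nonzero $y\in C_c^\infty(0,1)$. By dominated convergence, as in Step 1 of Lemma \ref{lm:in}, the vector $(y(kh)e^{-\ii k\eps\xi})_{k=1}^n$ has Rayleigh quotient $\eps^{2q}(P(\xi)+o(1))$ for $T_n(a)$. This is a contradiction.

Let $\gamma>0$, and choose $j=j(n)$ with $\eps/d\to\tau\in(0,\tau_0)$. By Lemma \ref{lm:out},
\[
\la_j=a(d)+hd^{2q-1}\Omega_1(0,\tau)+o(h^\alpha).
\]
The terms of \eqref{eq:false} with $\ell\ge2$ are $o(h^\alpha)$. Hence $\Omega_1(0,\tau)$ is a polynomial in $u=\gamma\tau^m$. Put $\kappa=Y_p(1)=p/q$. Then $\Omega_1(0,\tau)=-2q(1+\kappa u)\mathcal H(u)$, where $\mathcal H(u)=H_0(\tau)$. By \eqref{eq:H0}, $\mathcal H$ extends analytically to $[0,\infty)$, and
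\begin{equation}\label{eq:St}
(1+\kappa u)\mathcal H'(u)=\int_0^\infty\frac{d\nu(t)}{1+uY_p(t)},\qquad d\nu(t)=\frac2\pi\,\frac{\kappa-Y_p(t)}{t^2-1}\,dt .
\end{equation}
The measure $\nu$ is finite, and its density is positive almost everywhere. So $\mathcal H(u)=O(\log u)$ as $u\to\infty$, and the polynomial $(1+\kappa u)\mathcal H(u)$ has degree at most one. The left side of \eqref{eq:St} is then a constant multiple of $(1+\kappa u)^{-1}$. Comparing the first three Taylor coefficients at $u=0$ gives $\int(Y_p-\kappa)^2\,d\nu=0$, which is impossible.
\end{proof}

\section{Examples}\label{s:ex}

\subsection{The symbol $f+hg$ with a degenerate $f$}

Let $f\in\cF_q$ with $q\ge2$, and let $g\in\cF_1$. By Theorem \ref{th:3}, the symbol $f+hg$ has regular order $2+\frac1{2q-2}$. For example, $\chi^2+h\chi$ has regular order $\frac52$, although $\chi^2$ has regular order $4$.

The coefficients $c_\ell^a$ of Theorem \ref{th:1} have no such limitation here. For $a=f+\beta g$ with $0<\beta\le1$, put $t=y+\beta^{1/(q-1)}$. Then $A'(y)\asymp t^{q-1}$ and $A^{(k+1)}(y)=O(t^{q-1-k})$. Thus $\rho_a\ge ct$ and $\delta_a\ge c\beta^{1/(2q-2)}$. Taking $\beta=h$, we obtain for every $N$
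\[
\la_j(T_n(f+hg))=\sum_{\ell<N}c_\ell^{f+hg}(d_{j,n})h^\ell+O\big(h^{N(2q-3)/(2q-2)}\big),
\]
uniformly in $1\le j\le n$. For $a=\chi^2+\beta\chi$ the coefficients are elementary, since
\[
\eta_a(s)=-2\arctan\frac{\zeta\sin s}{1-\zeta\cos s},\qquad\zeta+\zeta^{-1}=2+\chi(s)+\beta,\quad0<\zeta<1 .
\]

\subsection{A fourth-order operator}

Let $F_n=\chi^2+\alpha_1h^2\chi+\alpha_0h^4$ with real $\alpha_0,\alpha_1$. An expansion of its eigenvalues in powers of $h$, with coefficients depending on $d_{j,n}$, is proposed on numerical grounds in \cite[\S4.1]{BS}. By \eqref{eq:outer}, it holds to all orders when $d_{j,n}$ stays away from $0$. By Theorem \ref{th:2}, it holds uniformly in $j$ with remainder $O(h^4)$, and never with remainder $o(h^4)$.

Here $H_0(\tau)=-2\arctan\big((1+\alpha_1\tau^2)^{-1/2}\big)$. With $z=\pi(j+\frac12)$ we find $\xi_j=z-\frac12\alpha_1z^{-2}+O(z^{-4})$. By \eqref{eq:La}, the first missing term is $h^4\mu_0(j)$, where
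\[
\mu_0(j)=\La_j-\big(z^4+\alpha_1z^2-2\alpha_1z+\alpha_0\big)
\]
and $\La_j$ is the $j$th eigenvalue of $y^{(4)}-\alpha_1y''+\alpha_0y$ with clamped ends.

\section{Conclusions, Perspectives, and Open Problems}\label{s:end}

For smooth, even, increasing symbols in a family of uniform finite type, the natural expansion parameter is $h/\delta_a(d_{j,n})$, however the symbol depends on $n$. For $f+h^rg$ with $f\in\cF_q$ and $q\ge2$, a uniform expansion with coefficients depending only on $d_{j,n}$ stops at the order given in Theorem \ref{th:3}. For the families \eqref{eq:fam} with $\eps=h$, the sequences $\mu_k(j)$ continue it to all orders. We have not treated the following problems:
\begin{itemize}
\item the minimal smoothness needed for each order in Theorem \ref{th:1};
\item complete expansions of the smallest eigenvalues in Theorem \ref{th:3} when $2(q-p)>r$ and either $p\ge2$ or $\gamma<0$;
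\item uniform estimates for the nonsmooth symbols of distributed order fractional equations.
\end{itemize}

\end{document}
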